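# Lossless Projection for Graph-Structured Sparsity in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearly-linear time projections of Hegde, Indyk and Schmidt for the weighted graph model make two concessions. They return an enlarged support, and this support may capture less of the input than the best support of the original size. We show that the second concession is unnecessary. For every fixed $\varepsilon>0$, we find in nearly-linear time a forest with at most $g$ trees and cost at most $(2+\varepsilon)C$ whose prize is at least that of *every* forest with $g$ trees and cost $C$. For $g=1$ the algorithm is deterministic. It gives $(2+\varepsilon)$-approximations for $k$-MST, quota Steiner tree and $k$-TSP in time $\tilde O(m/\varepsilon)$ on general graphs, where the classical algorithms need time $O(md^4\log d)$ or $d^{O(1/\varepsilon)}$ on $d$ vertices. The main tool is an interpolation between two runs of Goemans–Williamson moat growing that relies on monotonicity in place of continuity.

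## 1. Introduction

In many estimation problems, the important coefficients of a signal form a few connected regions of a known graph. Hegde, Indyk and Schmidt (2015), henceforth HIS, captured this structure in the *weighted graph model* (WGM) and showed that it reduces the number of observations needed for sparse recovery. Their recovery algorithm repeatedly projects a vector into the model.

Exact projection is NP-hard, and HIS relax it in two ways.

**Size.** The output may exceed the budget of the model by a factor $\nu>2$.

**Energy.** The squared residual may exceed the optimum by a factor of about $1+2/(\nu-2)$.

The first relaxation changes only constants in the sample complexity. The second changes the recovery algorithm, which needs a separate "head" projection and a boosting loop to compensate. The energy loss vanishes only as $\nu\to\infty$, and it diverges as $\nu\to2$. This suggests a question: *once the support may be enlarged, does a nearly-linear time projection have to lose any energy at all?*

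We show that it does not, for every $\nu>2$ and with no additional connected components. The question is also of interest outside sparse recovery, because a lossless projection with one component is a $\nu$-approximation algorithm for $k$-MST.

Section 2 states the results. Sections 3 and 4 develop the algorithms, and Sections 5 and 6 give applications. Complete proofs are in the supplementary material. The paper is theoretical and reports no experiments.

**Basic notation.** Let $G=(V,E)$ be an undirected graph with $V=[d]$, and let $m=d+|E|$. Edge costs $c(e)\ge1$ and vertex prizes $p(v)\ge0$ are integers bounded by $N$. (Edges of cost zero can be contracted.) Costs and prizes of subgraphs are sums. For $1\le g\le d$, a *$g$-forest* is a forest in $G$ with at most $g$ trees, where a single vertex counts as a tree.

We assume that $1/\varepsilon$ is an integer and put $\alpha=\log_2(2dN/\varepsilon)$. Arithmetic on $O(\alpha)$-bit numbers takes unit time, and $\tilde O$ hides powers of $\alpha$. For $b\in\mathbb R^d$, the vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere.

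**Sparsity model.** Given edge weights $w:E\to\mathbb N$ and positive integers $s,g,B$, the $(G,s,g,B)$-WGM consists of the vertex sets of $g$-forests with at most $s$ vertices and weight at most $B$.

## 2. Our contributions

### 2.1. Collecting the full prize

**Theorem 1.** *There are algorithms for the following tasks.*

*(a) Given $C$, find a $g$-forest $F$ with $c(F)\le(2+\varepsilon)C$ such that $p(F)\ge p(A)$ for every $g$-forest $A$ with $c(A)\le C$.*

*(b) Given an attainable quota $k$, find a $g$-forest of prize at least $k$ whose cost is at most $2+\varepsilon$ times the minimum.*

*For $g=1$, the algorithms are deterministic and run in time $O(m\alpha^4/\varepsilon)$. For arbitrary $g$, they run in time $\tilde O(m/\varepsilon^3)$ and succeed with high probability.*

Task (b) contains the Steiner tree problem: give each terminal prize one and ask for the whole prize. Some enlargement is therefore unavoidable unless P = NP (Chlebík & Chlebíková, 2008). Up to $\varepsilon$, our ratio matches the classical nearly-linear time algorithm for this special case (Mehlhorn, 1988).

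### 2.2. Lossless projection into the WGM

**Theorem 2.** *Let $\mathbb M$ be the $(G,s,g,B)$-WGM, let $b\in\mathbb Z^d$, and fix $\nu>2$. In time $\tilde O(m)$ one can find, with high probability, a support $S$ in the $(G,2\nu s+g,g,2\nu B)$-WGM such that*
$$\|b-b_S\|\le\min_{S'\in\mathbb M}\|b-b_{S'}\|\qquad\text{and}\qquad\|b_S\|\ge\max_{S'\in\mathbb M}\|b_{S'}\|.$$
*Without a weight constraint, the output has at most $\nu s$ vertices and $g$ components.*

The output model is that of Theorem 9 of HIS, whose tail constant $\sqrt{1+3/(\nu-2)}$ is replaced by $1$. The same support has head constant $1$. HIS obtain head constant $\sqrt{1/14}$ with a second algorithm and a smaller output model.

### 2.3. Improvements for existing problems

*Table 1. Guarantees relative to an optimal solution of cost $C$.*

| Reference | Trees | Cost | Prize | Running time |
|---|---|---|---|---|
| Arora & Karakostas (2006) | 1 | $(2+\varepsilon)C$ | full | $d^{O(1/\varepsilon)}$ |
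| Garg (2005) | 1 | $2C$ | full | $O(md^4\log d)$ |
| arXiv:2612.22839 (2026) | 1 | $1.94281\,C$ | full | polynomial |
| HIS, Theorem 8 | $g$ | $(2+\varepsilon)C$ | missed prize up to $O(1/\varepsilon)$ times the optimum | $\tilde O(m)$ |
| **This paper** | 1 | $(2+\varepsilon)C$ | **full** | $\boldsymbol{\tilde O(m/\varepsilon)}$ |
| **This paper** | $g$ | $(2+\varepsilon)C$ | **full** | $\boldsymbol{\tilde O(m/\varepsilon^3)}$ |

The first three rows are stated for $k$-MST, the case of unit prizes. We do not improve the best polynomial-time ratio. The gain is in running time: we know of no earlier nearly-linear time algorithm for general graphs that meets the quota exactly with any constant ratio.

### 2.4. Comparison to related work

The closest work is Garg's 2-approximation, together with its developments by Paul et al. (2020), Pedrosa & Rosado (2022) and Breen et al. (2023). These algorithms run the scheme of Goemans & Williamson (1995) (GW) at an exact threshold value of a Lagrange multiplier and then select part of a cluster. We take four ideas from this line of work:

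- the lower bound in terms of potentials;
- the notion of a kernel;
- the exemption of the last selected vertex in the degree count;
- recursion into clusters of high potential.

Two steps obstruct a fast implementation. The threshold is found by following the events of the run parametrically, and the recursion can a priori have depth $d$. We replace the first step by an interpolation between *any* two multipliers, and we limit the depth to $O(1/\varepsilon)$.

Both changes use the monotonicity of moat growing in the prizes. This fact is elementary and may be folklore. Moat growing with prescribed activity times appears in Könemann et al. (2008). Walking between two primal-dual solutions has been used for clustering by Ahmadian et al. (2017). Our fast simulation of a single run is due to Cole et al. (2001) and HIS. The random ordering in Lemma 11 is a device from knapsack algorithms (Bringmann & Cassis, 2023; He & Xu, 2024).

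## 3. Interpolating between two runs of moat growing

### 3.1. Schedules and the GW scheme

We will splice two runs together, so we need objects more general than runs.

**Definition 3.** A *schedule* $R$ is a finite sequence of events with nondecreasing times in $[0,T]$, where $T$ is its *end time*. Initially every vertex is *alive* and forms its own cluster. There are two kinds of events.

- A *merge* along an edge unites the clusters of its endpoints and adds the edge to a forest $F_R$. It has no effect if the endpoints already share a cluster.
- A *kill* makes some vertices of one current cluster cease to be alive.

The *state at time $t$* is the state after all events of time at most $t$. A current cluster is *active* while it contains an alive vertex. The *moat* $y_S$ is the total time for which $S$ is current and active. The *core* of $S$ is the set of its vertices that are alive when $S$ is formed. A cluster is *dead* if it is inactive at some point while it is current. We write $L$ for the set of vertices alive at the end, and $a(R)$ for the number of active final clusters.

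The clusters form a laminar family, and each induces a subtree of $F_R$. The definitions give:

$$\text{A dead cluster is disjoint from }L\text{ and from the core of every cluster strictly containing it.}\tag{1}$$

An edge $e$ is *paid* if $c(e)\le\sum_{S:\,e\text{ leaves }S}y_S$. The schedule is *valid* if every edge of $F_R$ is paid.

The *GW run* with prizes $\pi\ge0$ is the following valid schedule. Every cluster has a *potential*, initially $\pi(v)$ for $\{v\}$. Potentials add at merges and decrease at unit rate while the cluster is active. The *radius* $r_v$ is the total moat grown so far around $v$. At each instant:

1. We merge along the edges $uv$ between distinct clusters that satisfy $r_u+r_v=c(uv)$, in a fixed order of $E$.
2. We then kill the core of each active cluster of potential zero, in order of smallest vertex.

The run ends when no cluster is active. Let $\Phi(t)$ be the total potential at time $t$. For $Y\subseteq V$, let $q_Y(t)$ count the active clusters at time $t$ whose core lies in $Y$. For a forest $A$, let $\omega_A(t)$ count the clusters at time $t$ that meet $A$ and are left by no edge of $A$. Each such cluster contains a whole tree of $A$.

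The next lemma collects standard facts in the form we need.

**Lemma 4.** *Every GW run has the following properties.*

*(a) If $Y$ contains all vertices alive at time $t$, then $\int_0^tq_Y\le\pi(Y)-\Phi(t)$. In particular, $\int_0^\infty q_Y\le\pi(Y)$ for all $Y$.*

*(b) Every forest $A$ satisfies $\pi(A)-c(A)\le\Phi(t)+\int_0^t\omega_A$ for all $t$.*

*(c) If $A$ is a tree with $\pi(A)>c(A)$, then a cluster containing $A$ is formed by time $c(A)$. The first such cluster is formed with potential at least $\pi(A)-c(A)$.*

*(d) For integer inputs with $O(\alpha)$ bits, the run can be computed in time $O(m\alpha^2)$.*

**Lemma 5 (Monotonicity).** *Let $R^-$ and $R^+$ be the runs with prizes $\pi^-\le\pi^+$. At every time, each cluster of $R^+$ is a union of clusters of $R^-$ and has at least their total potential. Every vertex alive in $R^-$ is alive in $R^+$.*

### 3.2. Growing a kernel one vertex at a time

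**Definition 6.** A set $U\subseteq V$ is *closed* for a schedule $R$ if

- its intersection with each final cluster is empty or connected in $F_R$, and
- it contains the core of every cluster that it meets.

The *kernel* $K(R)$ is the smallest closed set containing $L$.

The kernel exists because intersections of closed sets are closed. It meets exactly the active final clusters, so it induces $a(R)$ trees in $F_R$. It depends only on the order of the events, not on their times.

To reach a quota without overpaying, we enlarge the kernel by single vertices. We start with $U=K(R)$ and choose the edges of $F_R$ inside $U$.

**Algorithm 1: Growth**

```
WALK(x_0, ..., x_l):
    for i = 1, ..., l:
        if x_i is not in U: choose the edge x_{i-1}x_i and call ADD(x_i)

ADD(x):
    call a cluster "new" if it contains x and is disjoint from U
    put x into U
    for each new cluster S, from smallest to largest:
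        while core(S) has a vertex x* outside U:
            WALK(the path in F_R from x to x*)
```

The outermost call takes one of three forms.

**Branch.** Walk along the $F_R$-path from $K(R)$ to a vertex $u$ of an active final cluster.

**Ear.** Walk along the following trail: the path of a branch to $u$, then a paid edge $uv$, then the $F_R$-path from $v$ to $K(R)$. The last part is omitted if the final cluster of $v$ is inactive.

**New tree.** Call ADD on a core vertex of an inactive final cluster.

**Lemma 7.** *Let $R$ be valid. In each form, Algorithm 1 takes time $O(d\log^2d)$ and ends with a closed set. Put $\gamma=a(R)$ for a branch or an ear, and $\gamma=a(R)+1$ for a new tree. Immediately after any vertex $z$ is put into $U$, the chosen edges form a forest on $U$ with $\gamma$ trees and cost at most*
$$2\sum_{S:\ \mathrm{core}(S)\subseteq U\setminus\{z\}}y_S\;-\;2(\gamma-1)T.\tag{2}$$

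We always stop the first time that $p(U)\ge k$. The moats in (2) are then financed by a set of prize less than $k$, however large $p(z)$ is.

### 3.3. Splicing two runs

Following HIS, we *stop* a run after its shortest prefix of events that leaves $g$ active clusters. The kernel of this prefix is the *stopped kernel*.

**Theorem 8 (Interpolation).** *Let $R^-$ and $R^+$ be the runs with prizes $\lambda^-p$ and $\lambda^+p$, where $0\le\lambda^-\le\lambda^+$. Suppose that both stop by time $h$, and that their stopped kernels satisfy $p(K^-)<k\le p(K^+)$. Given the runs, one can find in time $O(d\log^2d)$ a $g$-forest $F$ with $p(F)\ge k$ and*
$$c(F)\le2\Big(\lambda^+k-\min_{0\le t\le h}\big[\Phi^-(t)+(g-1)t\big]\Big).$$

The proof executes a prefix of $R^+$ followed by a prefix of $R^-$. By monotonicity, this hybrid is valid and retains the unspent potential of $R^-$. Changing either prefix by one event enlarges the kernel by at most one ear or one new tree. Binary search then finds a step at which Algorithm 1 crosses the quota. The moats of the two runs need not be close.

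## 4. Meeting a quota

Fix positive integers $k,C\le dN$. A *witness* is a $g$-forest with prize at least $k$ and cost at most $C$. Put $\Delta=\varepsilon C$. For a multiple $\mu$ of $\Delta$, the *run with parameter $\mu$* uses the prizes $\pi=\mu p/k$. Every witness $A$ then satisfies
$$\pi(A)-c(A)\ge\mu-C.\tag{3}$$
Scaling by $k/\varepsilon$ makes all inputs integers, so Lemma 4(d) applies.

### 4.1. One tree

Let $g=1$. Suppose that the run on $G[H]$ with parameter $\mu$ eventually forms the cluster $H$. Truncate it immediately after $H$ is formed. Let $\tau(H,\mu)$, $\varphi(H,\mu)$ and $K(H,\mu)$ be the end time, the remaining potential and the kernel of the truncated run.

By Lemma 5, these are also defined for all larger $\mu$. Moreover, $\tau$ is nonincreasing and $\varphi$ is nondecreasing in $\mu$. Call $(H,\mu)$ *good* if
$$p(K(H,\mu))<k\qquad\text{and}\qquad\varphi(H,\mu)\ge\mu-C-2\Delta.$$
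Call a cluster *rich* if it is formed with potential at least $\mu-C$.

**Algorithm 2: Quota tree** (halts at its first output)

1. Compute the run on $G$ with parameter $\mu_0=C+\Delta$.
2. For every cluster $H$ at time $C$:
   - If $p(K(H,\mu_0))\ge k$, grow a new tree in the complete run on $G[H]$ and output it.
   - Otherwise call SEARCH$(H,\mu_0)$.

SEARCH$(H,\mu)$:

3. By binary search in $[\mu,k(C+3\Delta)]$, find $\mu^-$ and $\mu^+=\mu^-+\Delta$ such that $(H,\mu^-)$ is good and $(H,\mu^+)$ is not.
4. If $p(K(H,\mu^+))\ge k$, output the tree that Theorem 8 gives for these two runs on $G[H]$.
5. Otherwise, for every maximal rich cluster $H'$ of the truncated run on $G[H]$ with parameter $\mu^-$:
   - If $p(K(H',\mu^-))\ge k$, grow a branch towards $H'$ in that run and output the tree.
   - Otherwise call SEARCH$(H',\mu^-)$.

Progress is measured by $\tau$. The parameter never decreases along the recursion, so $\tau$ never increases, and each recursive call lowers it by more than $\varepsilon C$.

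**Theorem 9.** *Algorithm 2 runs in time $O(m\alpha^3/\varepsilon)$. Any tree that it outputs has prize at least $k$ and cost at most $(2+6\varepsilon)C$. It outputs a tree whenever a witness exists.*

### 4.2. Several trees

For general $g$, we first apply Theorem 8 to two consecutive parameters. If the resulting forest is too expensive, the run has little potential at some time. This forces the trees of a witness into different clusters.

**Lemma 10.** *Suppose that the run with parameter $\mu$ satisfies $\Phi(t)+(g-1)t<\mu-C-\Delta$ for some $t$. Then every witness has exactly $g$ trees. At one of the times $0,\Delta,2\Delta,\dots,C$, these trees lie inside $g$ distinct clusters.*

We can then treat each cluster with Algorithm 2 and combine the results.

**Lemma 11.** *Consider at most $d$ classes, each with $O(\alpha/\varepsilon)$ options whose costs and prizes are nonnegative $O(\alpha)$-bit integers. Suppose that some $g$ options from distinct classes have total prize at least $k$ and total cost $C'$. In time $\tilde O(d/\varepsilon^2)$ one can find, with high probability, $g$ options from distinct classes with prize at least $k$ and cost at most $(1+\varepsilon)C'$.*

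**Theorem 12.** *There is an algorithm with running time $\tilde O(m/\varepsilon^3)$ that either fails or outputs a $g$-forest with prize at least $k$ and cost at most $(2+O(\varepsilon))C$. If a witness exists, it outputs a forest with high probability.*

## 5. Application in sparse recovery

With a lossless projection, plain projected gradient descent recovers signals in the WGM. Let $y=X\beta+e$, where the support of $\beta$ lies in a member of $\mathbb M$. Let $\mathbb M'$ be the output model of Theorem 2, and fix a precision $\xi>0$. Starting from $\hat\beta_0=0$, set
$$b=\hat\beta_i+X^T(y-X\hat\beta_i),\qquad\hat\beta_{i+1}=b_S,$$
where $S$ is computed as in Theorem 2 with the prizes $p(v)=\lfloor d\,b_v^2/\xi^2\rfloor$.

**Theorem 13.** *Suppose that $X$ has restricted isometry constant $\delta<1/2$ on vectors supported in a union of three members of $\mathbb M'$. Then every iteration whose projection succeeds satisfies*
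$$\|\hat\beta_{i+1}-\beta\|\le2\delta\|\hat\beta_i-\beta\|+2\sqrt{1+\delta}\,\|e\|+\xi.$$

The convergence argument is standard (Blumensath, 2011). What is new is that its projection step takes nearly-linear time. A normalized Gaussian matrix with $O(s+\log|\mathbb M'|)$ rows satisfies the hypothesis with high probability (Baraniuk et al., 2010), so the sample complexity is that of HIS.

## 6. Further applications

**$k$-MST and quota trees.** Theorem 1(b) with $g=1$ covers $k$-MST, $k$-Steiner tree and quota Steiner tree. To force a root, add $p(V)+1$ to both its prize and the quota.

**$k$-TSP.** Suppose that a closed walk of length $\Lambda$ visits prize at least $k$. It crosses the boundary of every cluster that separates its vertices at least twice. The proof of Lemma 4(c) therefore applies to it with $\Lambda/2$ in place of $c(A)$. This is the only property of a witness used in Theorem 9, so Algorithm 2 succeeds whenever $C\ge\Lambda/2$. We scale the costs to be even, search over $C$, and double the resulting tree. This gives a deterministic $(2+\varepsilon)$-approximation in the shortest-path metric of $G$ in time $\tilde O(m/\varepsilon)$.

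# Supplementary material

## A. Properties of GW runs

In a run, an inactive cluster has potential zero, and the alive vertices of an active cluster are exactly its core. Cores unite at merges and die as a whole. Hence:

$$\text{While a vertex is alive, the core of its current cluster only grows.}\tag{4}$$

Moreover, the moats of the clusters left by any edge $e$ sum to at most $c(e)$.

**Proof of Lemma 4.** (a) Add to $\int_0^tq_Y$ the potentials of the active clusters with core in $Y$. This sum starts at $\pi(Y)$. It is constant between events and at kills, and it cannot increase at a merge. Under the hypothesis, the potentials counted at time $t$ add up to $\Phi(t)$.

(b) Add the potentials of the current clusters meeting $A$ to the moats grown so far by all clusters meeting $A$. This sum starts at $\pi(A)$ and never decreases. Clusters left by an edge of $A$ contribute moats of at most $c(A)$. The other clusters contribute moats of at most $\int_0^t\omega_A$.

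(c) Up to and including the formation of the first cluster containing $A$, every moat counted in (b) belongs to a cluster left by an edge of $A$. So the clusters meeting $A$ have total potential at least $\pi(A)-c(A)>0$. One of them is therefore always growing. This can last for time at most $c(A)$.

(d) We recall the argument of HIS. Scale so that all costs are even. We claim that all events occur at integer times. Suppose that this holds so far.

The endpoints of a forest edge have radii of equal parity when they merge, and they grow together afterwards. So all radii in a cluster have the same parity. In an active cluster this is the parity of the current time, which is the radius of every alive vertex. Hence an edge between two active clusters has even slack $c(uv)-r_u-r_v$. All other slacks and all potentials are integers, so the next event time is an integer.

For an edge with slack $\sigma>0$, set an alarm at each endpoint, to ring when its radius has grown by $\lceil\sigma/2\rceil$. One alarm rings no later than the edge becomes tight. If the slack is then still positive, it has at least halved, and we reset both alarms. Outdated alarms and alarms of internal edges are discarded when they ring.

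There are $O(m\alpha)$ alarms in total. Store them in one meldable heap with additive offsets per cluster. A global heap holds the next alarm and the exhaustion time of each active cluster. At each instant, process all alarms, then the tight edges in sorted order, then the kills. Each heap operation takes time $O(\alpha)$. ∎

**Proof of Lemma 5.** We prove the claims about clusters and potentials, together with $r_v^-\le r_v^+$, by induction over the event times of both runs.

Between event times, a cluster is active exactly when its potential is positive. So a cluster of $R^+$ that contains an active cluster of $R^-$ is active, which preserves the inequality of radii. Its potential falls at rate one, while the total potential of its parts falls at rate at least one. If it has no active part, that total is zero.

At an event time, an edge merged by $R^-$ satisfies $r_u^++r_v^+\ge c(uv)$. Its endpoints therefore share a cluster of $R^+$ after the merges of that instant. The inequality of potentials is preserved because potentials add.

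Finally, suppose that $R^+$ kills $v$ at time $t$. Then the cluster of $v$ in $R^-$ also has potential zero, so $v$ is not alive in $R^-$ at time $t$. ∎

## B. Proof of Lemma 7

Write $K=K(R)$. Connectivity refers to $F_R$ unless stated otherwise.

**Structure of the procedure.** While ADD$(x)$ treats a new cluster $S$, it adds only vertices of $S$. Indeed, its paths lie in $S$, and the new clusters of nested calls lie strictly inside $S$ by laminarity. Throughout this time, $U\cap S$ is connected and contains $x$.

Suppose that an ear adds $v$ through the edge $uv$. Let $U_1$ be the set $U$ just before this, and let $U_2=U\setminus U_1$. The set $U_1$ is closed, so it meets the return path from $v$ to $K$ in a suffix. Consequently every later vertex is attached to $U_2$. Thus $U_2$ is connected and meets the return path in a prefix. If instead $v$ is already in $U$ when the trail reaches it, then so is the whole return path, and nothing more is added.

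It follows that the final set is closed. Every added vertex, except the first vertex of a new tree, comes with one edge. So the chosen edges form $\gamma$ trees. We also obtain the following property.

> (P) When a WALK is about to add a vertex, the later positions of its trail that already lie in $U$ form a suffix of the trail. For a WALK called by ADD, there are no such positions.

Now fix the moment just after $z$ is put into $U$. Let $S$ be a cluster meeting $U$.

**Claim 1.** *If $z\notin S$, then $\mathrm{core}(S)\subseteq U\setminus\{z\}$.*

If $S$ meets $K$, this holds because $K$ is closed. Otherwise $S$ was new in some call ADD$(x)$. No vertex outside $S$ is added until that call has finished treating $S$. Since $z$ was added after $x$, the treatment is finished.

**Claim 2.** *If $z\notin S$ and $S$ is dead, then at least two chosen edges leave $S$.*

Suppose first that $S$ meets $K$. Its final cluster contains a vertex of $L$, which lies outside $S$ by (1). So some edge of the kernel leaves $S$. If there were only one, then by (1) the set $K\setminus S$ would be closed and contain $L$. This contradicts the minimality of $K$.

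Otherwise $S$ was new in some call ADD$(x)$. The vertex $x$ is not the first vertex of a new tree. If it were, it would lie in the core of a final cluster containing $z$, which strictly contains $S$, contrary to (1). So $x$ came with an edge entering $S$.

Let $x'$ be the first vertex outside $S$ that is added after $x$. It exists because $z\notin S$. We show that $x'$ is attached to a vertex of $S$.

If $x'$ is added during ADD$(x)$, this happens while a new cluster $S'\supsetneq S$ is treated. Then $x'$ is attached to $U\cap S'$, which at that moment lies in $S$.

If not, control returns to the WALK that added $x$. As long as its trail stays in $S$, only vertices of $S$ are added. There are two cases.

- The WALK was called by ADD. Its target lies outside $S$ by (1). By (P), the next trail vertex outside $S$ is not yet in $U$.
- The WALK is the outermost one. Again there is a next trail vertex outside $S$, and it is not yet in $U$. Otherwise, by (P), the procedure would end without adding $x'$.

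In both cases this trail vertex is $x'$, and its predecessor lies in $S$.

**Claim 3.** *The chosen edges inside $S$ divide $U\cap S$ into one or two connected pieces. If there are two, then $z\in S$ and $\mathrm{core}(S)\subseteq U\setminus\{z\}$.*

Two subtrees of a tree have connected intersection. So a second piece can occur only in an ear, when $S$ meets both $U_1$ and $U_2$. In that case $\mathrm{core}(S)\subseteq U_1$, because $U_1$ is closed.

Let $x$ be the latest vertex added by the outermost WALK, and let $D$ be its largest new cluster. Then $z\in D$ and $D\cap U_1=\emptyset$. Every path from $U_2$ to $U_1$ passes through the last vertex of the return path that lies in $U_2$. That vertex is $x$ or was added during ADD$(x)$, so it lies in $D$. Hence $S$ meets $D$ without being contained in $D$. By laminarity, $S\supseteq D\ni z$.

**The degree count.** Fix $t\in(0,T)$ that is not an event time. Consider the clusters at time $t$ that meet $U$. Let $S_z$ be the one containing $z$, and suppose that it has $1+\sigma$ pieces, where $\sigma\in\{0,1\}$. Among the others, let $n_1$ be active and $n_0$ be inactive.

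The degree of a cluster is the number of chosen edges leaving it. Contracting all pieces leaves a forest with $\gamma$ trees, so the degrees sum to
$$2(n_1+n_0+\sigma)-2(\gamma-1).$$
By Claim 2, the $n_0$ inactive clusters contribute at least $2n_0$.

If $\sigma=1$ and $S_z$ is inactive, then $S_z$ contributes at least two as well. Indeed, in an ear every tree contains a vertex of $L$, so neither piece is a whole tree.

By Claims 1 and 3, the total degree of the active clusters is therefore at most
$$2\,\#\{\text{active }S:\mathrm{core}(S)\subseteq U\setminus\{z\}\}-2(\gamma-1).$$
All chosen edges are paid, so integrating over $t$ gives (2).

**Running time.** Number the vertices so that clusters are intervals. Maintain a range-maximum structure over the vertices outside $U$, keyed by the position of their first kill in the event sequence (infinity if there is none). It finds a vertex of $\mathrm{core}(S)\setminus U$ in time $O(\log d)$.

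On a path requested by ADD, the vertices in $U$ form a prefix. Binary search with level-ancestor queries finds the next missing vertex in time $O(\log^2d)$. Each vertex is added once, each cluster is new once, and the outermost trail has length at most $2d$. The total time is $O(d\log^2d)$.

The same structure computes a kernel in time $O(d\log d)$. Root each active final cluster at a vertex of $L$, and close $L$ under adding parents and the cores of newly met clusters. ∎

## C. Proof of Theorem 8

Let the stopped prefixes of $R^+$ and $R^-$ have $i^*$ and $j^*$ events, respectively. Let $t_i^+$ and $t_j^-$ be the event times, with $t_0^\pm=0$.

For $0\le i\le i^*$ and $0\le j\le j^*$, put $\theta=t^+_{\min(i+1,i^*)}$. The *hybrid* $R(i,j)$ consists of the first $i$ events of $R^+$, followed by the first $j$ events of $R^-$. An event of $R^-$ with time less than $\theta$ is postponed to time $\theta$. The end time is $T=\max(\theta,t_j^-)\le h$. Write $K(i,j)$ for the kernel of the hybrid and $a(i,j)$ for its number of active final clusters.

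### C.1. The cost of a hybrid

Before time $\theta$, the hybrid agrees with $R^+$. At a time $t\in[\theta,T)$, it has executed exactly the events of $R^-$ with time at most $t$. Its clusters are then unions of clusters of $R^-$. By Lemma 5, its alive vertices are exactly those of $R^-$.

Thus at all times before $T$, a vertex in an active cluster of $R^-$ is in an active cluster of the hybrid. So the hybrid's radii dominate those of $R^-$. An edge taken from $R^-$ is merged no earlier than in $R^-$, and hence it is paid if it joins distinct clusters. The edges taken from $R^+$ are also paid, so the hybrid is valid. By the choice of $\theta$, if $i<i^*$ and event $i+1$ of $R^+$ is a merge, then its edge is paid in $R(i,j)$ too.

We claim that every set $Y$ containing the final alive set of the hybrid satisfies
$$\sum_{S:\ \mathrm{core}(S)\subseteq Y}y_S\le\lambda^+p(Y)-\Phi^-(T).\tag{5}$$

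Consider the active clusters of $R^-$ at time $\theta$, and let $Y_1$ be the union of those of their cores that lie in $Y$. By Lemma 5, the vertices alive in $R^-$ at time $T$ are never killed in the hybrid. They therefore lie in $Y$, and by (4) they lie in $Y_1$.

Let $S$ be an active hybrid cluster at time $t<T$ with core in $Y$.

- If $t\ge\theta$, then $S$ contains an active cluster of $R^-$ with core in $Y$. By (4), this core is a union of cores from time $\theta$, so it lies in $Y_1$.
- If $t<\theta$ and the core of $S$ contains a vertex of $Y_1$, then $S$ contains the $R^-$-cluster of that vertex. This cluster is active, and its core lies in $Y_1$ by (4).
- Otherwise, $S$ is an active cluster of $R^+$ with core in $Y\setminus Y_1$.

Hence the number of such clusters is at most $q^-_{Y_1}(t)+q^+_{Y\setminus Y_1}(t)$. By Lemma 4(a), the integral of this quantity over $[0,T]$ is at most
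$$\lambda^-p(Y_1)-\Phi^-(T)+\lambda^+p(Y\setminus Y_1),$$
which proves (5).

Call a set *small* if its prize is less than $k$, and *large* otherwise. It now suffices to find a hybrid with a small kernel, together with a form of Algorithm 1 that has $\gamma=g$ and ends with a large set. At the first large $U$, inequalities (2) and (5) with $Y=U\setminus\{z\}$ bound the cost by
$$2\big(\lambda^+k-\Phi^-(T)-(g-1)T\big).$$

### C.2. Changing one event

**Removal.** Let $R'$ be a schedule $R$ with its last event removed. If that event is a merge, then $K(R)$ is closed for $R'$ and the final alive set is unchanged. So $K(R')\subseteq K(R)$.

If it is a kill in a cluster $Z$, the two schedules have the same closed sets, and the final alive set grows only within $\mathrm{core}(Z)$. There are two cases.

- If $a(R')=a(R)$, then either $Z$ is active at the end of $R$, or the kill had no effect. Either way, $K(R')\subseteq K(R)$.
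- Otherwise $Z$ is an inactive final cluster of $R$ with nonempty core. Growing a new tree in $Z$ ends with a superset of $K(R')$.

**Insertion.** Compare $R=R(i,j)$ with $R'=R(i+1,j)$. If the inserted event is a kill, then the clusters and the forest are unchanged, while the cores and the final alive set can only shrink. So $K(R')\subseteq K(R)$.

Suppose that it is a merge along $uv$. From then on, each state of $R'$ arises from the corresponding state of $R$ by uniting the clusters of $u$ and $v$. The alive sets are equal. This has two consequences.

- The forest $F_{R'}$ is $F_R+uv$, with one edge of the $F_R$-path from $u$ to $v$ deleted if that path exists.
- When it is formed, each cluster of $R'$ is either a current cluster of $R$ or the union of the current clusters of $u$ and $v$. Its core is covered by their cores.

Therefore a set closed for $R$ is also closed for $R'$ if it contains both $u$ and $v$, or if it meets neither of their final clusters.

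If both of these final clusters are inactive, it follows that $K(R')\subseteq K(R)$. Otherwise, name the endpoints so that the final cluster of $u$ is active. The ear through $uv$ in $R$ then ends with a superset of $K(R')$.

### C.3. The search

The number $a(i,j)$ counts the components, under the merge edges of both prefixes, that contain a vertex killed by neither prefix. Increasing $i$ or $j$ by one lowers it by zero or one. We have $a(i,0)\ge g$ and $a(0,j^*)=a(i^*,0)=g$.

Let $J(i)$ be the largest $j\le j^*$ with $a(i,j)\ge g$. Then $J$ is nonincreasing, $J(0)=j^*$, and $a(i,J(i))=g$.

The kernel $K(0,J(0))=K^-$ is small. Since $a(i^*,j)=g$ for all $j\le J(i^*)$, the removal argument gives $K(i^*,J(i^*))\supseteq K^+$, which is large. Binary search therefore finds $i$ such that $K(i,J(i))$ is small and $K(i+1,J(i+1))$ is large. Put $j=J(i)$ and $j'=J(i+1)$.

If $K(i+1,j)$ is large, the insertion argument gives an ear in $R(i,j)$ that ends with a large set. It has $\gamma=g$.

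Otherwise $j'<j$, and $a(i+1,l)=g-1$ for $j'<l\le j$. By the removal argument, $K(i+1,j'+1)\subseteq K(i+1,j)$ is small. Removing one more event makes the kernel large. So that event is a kill, and a new tree in $R(i+1,j'+1)$ ends with a large set. Again $\gamma=g$.

A run has at most $2d$ events. Each of the $O(\log d)$ probes needs one union-find pass and one kernel computation. The total time is $O(d\log^2d)$. ∎

## D. Proofs for Section 4

**Proof of Theorem 9.** We begin with three observations.

First, let $H'$ be a cluster of the run on $G[H]$. The events inside $H'$ up to its formation are exactly those of the truncated run on $G[H']$. Hence every closed set that meets $H'$ contains $K(H',\mu)$.

Second, $K(H,\mu)$ is the stopped kernel of the run on $G[H]$. That run stops no later than the formation of $H$. No kill occurs in between, because it would leave no active cluster and end the run. So every cluster that is formed in between and meets the stopped kernel has core equal to $\mathrm{core}(H)$. The stopped kernel thus remains closed, and the removal argument of Section C.2 gives the reverse inclusion.

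Third, Lemma 4(a) gives $\varphi(H,\mu)\le\mu\,p(K(H,\mu))/k$. A good pair therefore satisfies $\mu-C-2\Delta\le\mu(k-1)/k$, that is, $\mu\le k(C+2\Delta)$.

Every call of SEARCH receives a good pair. In step 2 this holds because $\mu_0-C-2\Delta<0$, and in step 5 because $H'$ is rich. By the third observation, the binary search in step 3 is well defined. It needs only one good and one non-good endpoint, not monotonicity of goodness.

*Outputs.* In steps 2 and 5, growth starts from a kernel of prize less than $k$, and it reaches the quota by the first observation. By (2) and Lemma 4(a), the cost is at most $2\mu_0=2C+2\Delta$ in step 2, and at most $2(\mu^--\varphi(H,\mu^-))\le2C+4\Delta$ in step 5.

In step 4, both runs stop by time $h=\tau(H,\mu^-)$. Since $\Phi^-$ is nonincreasing, Theorem 8 bounds the cost by $2(\mu^+-\varphi(H,\mu^-))\le2C+6\Delta$.

*Depth.* In step 5, the pair $(H,\mu^+)$ is not good although its kernel has prize less than $k$. Hence
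$$\varphi(H,\mu^-)\le\varphi(H,\mu^+)<\mu^--C-\Delta.$$
A rich cluster $H'$ is formed with potential at least $\mu^--C$. The potential of the current cluster containing $H'$ falls at rate at most one. Therefore
$$\tau(H',\mu^-)<\tau(H,\mu^-)-\Delta\le\tau(H,\mu)-\Delta.$$
Initially $\tau\le C$, so the depth is at most $1/\varepsilon+1$. The calls at one depth have disjoint vertex sets, and each computes $O(\alpha)$ runs. The total time is $O(m\alpha^3/\varepsilon)$.

*Completeness.* Let $A$ be a witness. By (3) and Lemma 4(c), it lies in one of the clusters of step 2. If it lies in $H$ at step 5, the same facts applied to $G[H]$ place it in a maximal rich cluster. Without an output, the chain of calls containing $A$ would never end. This contradicts the bound on the depth. ∎

**Proof of Lemma 10.** Let $A$ be a witness. By (3) and Lemma 4(b),
$$\int_0^t\big(\omega_A-(g-1)\big)>\Delta.$$
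Since $\omega_A\le g$, we have $\omega_A=g$ on a set of times of measure greater than $\Delta$. At these times, $A$ has $g$ trees inside $g$ distinct clusters. Clusters only merge, so these times form an interval. It begins at the first time $t_1$ at which each tree lies inside a cluster.

Every tree $A_i$ of $A$ satisfies $\pi(A_i)>c(A_i)$. Otherwise, deleting it would leave $g-1$ trees that still satisfy (3), contrary to Lemma 4(b). So $t_1\le C$ by Lemma 4(c). The time $\lceil t_1/\Delta\rceil\Delta\le C$ lies in the interval. ∎

**Proof of Lemma 11.** Pad with empty classes until their number $M$ is a power of two. Permute the classes uniformly at random, and place them at the leaves of a complete binary tree. Fix the promised selection.

At a node with $\ell$ leaves, call a count *admissible* if it is within $\sqrt{\kappa\ell\alpha}$ of $\ell g/M$, where $\kappa$ is a large constant. By Hoeffding's inequality for sampling without replacement, the number of selected classes below the node is inadmissible with probability at most $2e^{-2\kappa\alpha}$. So with high probability, this number is admissible at all nodes.

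Put $\eta=\varepsilon/(2+2\log_2M)$. Group costs into the bucket $\{0\}$ and geometric buckets of ratio $1+\eta$. There are $O(\alpha^2/\varepsilon)$ buckets. For each node, admissible count and bucket, keep the candidate of largest prize. The candidates at a leaf are its options and the empty selection. At an inner node, they are all unions of one stored selection from each child.

By induction, a node of height $r$ stores a selection with the same count as the promised one below that node, at least its prize, and at most $(1+\eta)^{r+1}$ times its cost. At the root, this factor is at most $1+\varepsilon$. Return the cheapest stored selection with count $g$ and prize at least $k$.

A node examines $O(\ell\alpha)$ pairs of counts and $O(\alpha^4/\varepsilon^2)$ pairs of buckets. The total time is $\tilde O(d/\varepsilon^2)$. ∎

**Proof of Theorem 12.** Let $K_\mu$ be the stopped kernel of the run on $G$ with parameter $\mu$. The kernel $K_0$ has cost zero, and we output it if it meets the quota.

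Suppose that a witness exists. Let $T$ be the stopping time and $L$ the alive set of the stopped prefix. By (4), $q_L\ge g$ before time $T$. Lemma 4(a), Lemma 4(b) and (3) give
$$\mu\,p(K_\mu)/k\ge\pi(L)\ge\Phi(T)+gT\ge\mu-C.$$
For $\mu=kC+\Delta$, this yields $p(K_\mu)>k-1$. So we may fail if this kernel misses the quota.

Otherwise, binary search finds $\mu^-$ and $\mu^+=\mu^-+\Delta$ with $p(K_{\mu^-})<k\le p(K_{\mu^+})$. Apply Theorem 8, and output the forest if it costs at most $2C+4\Delta$. If it costs more, the hypothesis of Lemma 10 holds for $\mu^-$. We then process each of the $1/\varepsilon+1$ partitions in that lemma as follows.

Define levels $C_0=0$ and $C_{l+1}=\lfloor(1+\varepsilon)(C_l+1)\rfloor$, up to the first level that is at least $C$. There are $O(\alpha/\varepsilon)$ levels. Every integer in $[0,C]$ rounds up to a level within a factor of $1+\varepsilon$.

For each part $P$ and level $C_l>0$, use binary search to find a quota $k'$ such that Algorithm 2 on $G[P]$ succeeds for $k'$ and fails for $k'+1$. The quota zero counts as a trivial success. The resulting tree costs at most $(2+6\varepsilon)C_l$. By Theorem 9, its prize is at least that of every tree of cost at most $C_l$ in $G[P]$. For level zero, take the best single vertex. These trees are the options of the class $P$.

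For the partition that separates the witness, some $g$ options from distinct classes have prize at least $k$ and cost at most $(2+6\varepsilon)(1+\varepsilon)C$. Apply Lemma 11 to each partition, and output any resulting forest of cost at most $(2+6\varepsilon)(1+\varepsilon)^2C$. Each partition takes time $\tilde O(m/\varepsilon^2)$. ∎

## E. Proofs of the main results

**Proof of Theorem 1.** Use Theorem 9 for $g=1$ and Theorem 12 in general, after dividing $\varepsilon$ by a constant. For $C=0$, the $g$ best vertices are optimal.

For (a), binary search finds $k$ with success at $k$ and failure at $k+1$. Then no $g$-forest of cost at most $C$ has prize above $k$.

For (b), unless cost zero suffices, binary search finds $C$ with success at $C$ and failure at $C-1$. Then the optimum is at least $C$. Both searches make $O(\alpha)$ calls. ∎

**Proof of Theorem 2.** As in HIS, put $p(v)=b_v^2$ and $c(e)=s\,w(e)+B$. Every support in $\mathbb M$ is spanned by a $g$-forest of cost at most $C=2sB$.

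Theorem 1(a) returns a $g$-forest with at least the prize of any such support and cost at most $2\nu sB$. This forest has weight at most $2\nu B$ and at most $2\nu s$ edges, hence at most $2\nu s+g$ vertices. Both inequalities follow from $\|b-b_S\|^2=\|b\|^2-p(S)$.

Without a weight constraint, we may assume $g\le s$ and use unit costs with $C=s-g$. ∎

**Proof of Theorem 13.** Let $S^*\in\mathbb M$ contain the support of $\beta$. Since $p(S)\ge p(S^*)$, the rounding of the prizes gives $\|b_S\|^2\ge\|b_{S^*}\|^2-\xi^2$. Hence $\|b-b_S\|^2\le\|b-\beta\|^2+\xi^2$.

Put $\Omega=S\cup S^*\cup\operatorname{supp}\hat\beta_i$. Expanding the square gives
$$\|b_S-\beta\|^2\le2\langle b-\beta,b_S-\beta\rangle+\xi^2\le2\|(b-\beta)_\Omega\|\,\|b_S-\beta\|+\xi^2.$$
Therefore $\|b_S-\beta\|\le2\|(b-\beta)_\Omega\|+\xi$.

Finally, $b-\beta=(I-X^TX)(\hat\beta_i-\beta)+X^Te$. The restricted isometry property on $\Omega$ yields
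$$\|(b-\beta)_\Omega\|\le\delta\|\hat\beta_i-\beta\|+\sqrt{1+\delta}\,\|e\|,$$
which completes the proof. ∎
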